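# Sharp Bounds on the Gain and Loss from Cyclic Repartitioning in SOR

Claude

*Autonomous unpublished manuscript*

## Abstract

A block $p$-cyclic consistently ordered matrix can be repartitioned into a $q$-cyclic form for every $2\le q<p$. The best $q$ for the Successive Overrelaxation (SOR) method is known when the $p$-th power of the block Jacobi matrix has a real spectrum. We ask how much the choice of $q$ can matter when the spectrum is arbitrary, and give sharp answers in both directions for the optimal asymptotic convergence rate with one real relaxation factor. The largest gain, measured against the Gauss-Seidel method, occurs for real spectra of one sign. When $p$-cyclic SOR can be made to converge, the largest loss occurs for an explicit real spectrum of both signs.

For irreducible periodic Markov chains it follows that repartitioning multiplies the optimal rate by less than $\sqrt2$, whereas it can reduce a small rate to the order of its square. We also show that every strict ranking of the cyclicities $2,\dots,p$ is realized by some chain of period $p$.

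## 1 Introduction

A matrix with a block cyclic structure admits several block SOR methods, and one has to choose among them. Consider a consistent system

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\quad x,b\in\mathbb R^n. \tag{1.1}$$

Write $A=D-L-U$, where $D$ is block diagonal and nonsingular, and $L$, $U$ are strictly lower and strictly upper block triangular. We assume that $A$ is consistently ordered and $p$-cyclic, $p\ge3$, with block Jacobi matrix

$$J_p=I-D^{-1}A=\begin{pmatrix}0&0&\cdots&C_1\\ C_2&0&\cdots&0\\ \vdots&\ddots&\ddots&\vdots\\ 0&\cdots&C_p&0\end{pmatrix}. \tag{1.2}$$

The SOR iteration matrix with real relaxation factor $\omega\neq0$ is

$$\mathcal L_\omega=(D-\omega L)^{-1}[(1-\omega)D+\omega U]. \tag{1.3}$$

Merging consecutive blocks into $q$ groups, $2\le q\le p$, gives a $q$-cyclic consistently ordered *repartitioning* of $A$. The work per iteration is unchanged, and the new Jacobi matrix $J_q$ is such that $J_q^q$ and $J_p^p$ have the same nonzero eigenvalues [10]. By the relationship of Young [14] and Varga [12], the eigenvalues $\lambda$ of the $q$-cyclic SOR matrix are obtained from the eigenvalues $z$ of $J_q^q$ through

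$$(\lambda+\omega-1)^q=\omega^q z\lambda^{q-1}. \tag{1.4}$$

Let

$$\Sigma:=\sigma(J_p^p)\setminus\{0,1\}.$$

Throughout we exclude the trivial case in which $\Sigma$ is empty. Define

$$r_q(\omega):=\max\{|\lambda|:\ (1.4)\text{ holds for some }z\in\Sigma\},\qquad \gamma_q:=\inf_{0<\omega<2}r_q(\omega). \tag{1.5}$$

The product of the roots of (1.4) shows that $r_q(\omega)\ge|\omega-1|$. So nothing is lost by omitting $z=0$, and no $\omega$ outside $(0,2)$ gives convergence. The Gauss-Seidel factor

$$\gamma_1:=r_q(1)=\max_{z\in\Sigma}|z|$$

does not depend on $q$. Since $r_q$ is continuous and $r_q(0)=1$, we have $0<\gamma_q\le\min\{1,\gamma_1\}$, and the infimum is attained if $\gamma_q<1$. We call

$$R_q:=-\log\gamma_q\qquad\text{and}\qquad G_q:=R_q-R_1=\log(\gamma_1/\gamma_q)\ge0 \tag{1.6}$$

the optimal *rate* and the optimal *gain over Gauss-Seidel*.

The comparison of different values of $q$ began with Markham, Neumann and Plemmons [9], who found that $\gamma_2<\gamma_3$ in least squares problems. Pierce, Hadjidimos and Plemmons [10] proved that lowering $q$ is always advantageous when $\Sigma$ is real and of one sign; see also Li [8]. Eiermann, Niethammer and Ruttan [2] showed that this can fail otherwise, and Galanis and Hadjidimos [3] determined the best $q$ for real spectra of both signs. Hadjidimos and Plemmons [6] carried the real theory over to singular systems, in order to treat the periodic Markov chains studied by Kontovasilis, Plemmons and Stewart [7].

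The spectrum of a periodic chain, however, need not be real. For complex spectra and a fixed cyclicity, Galanis, Hadjidimos and Noutsos [4, 5] gave algorithms for the optimal relaxation factor. As far as we know, comparisons between cyclicities have been confined to examples and to real spectra, the latter possibly supplemented by complex eigenvalues too small to affect the optimum (see [6, §3]).

The question of this paper is how far apart $\gamma_q$ and $\gamma_p$ can be when nothing is assumed about the shape of $\Sigma$. In §2 we show that $\gamma_q$, when less than one, is also the optimal factor for singular systems with $\operatorname{index}(I-J_p)=1$. In §3 we find the sharp upper bound for $G_q$ in terms of $G_p$. In §4 we find the largest possible $\gamma_q$ for a given $\gamma_p<1$. In both problems a real spectrum turns out to be extremal among all complex ones. In §5 we apply these results to Markov chains. There we also show that the real theory ceases to be a guide when three or more cyclicities are compared, since every strict ranking occurs. The longer proofs are in the Appendix.

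## 2 The General Complex Case

We first record two known results. The first is the solution of the real case [2, 3], which is quoted as Lemma 2.1 of [6] and which for spectra of one sign goes back to [12, 13]. Our $\alpha$ and $\beta$ are the $p$-th powers of those in [6].

**Lemma 2.1:** *Let $\Sigma\subset[-\alpha,\beta]$, where each endpoint either belongs to $\Sigma$ or is zero, $0\le\beta<1$, and $0\le\alpha<(q/(q-2))^q$, the last bound being $\infty$ for $q=2$. Let $z_0$ be an endpoint of largest modulus.*

*(a) If $\min\{\alpha,\beta\}\le(1-2/q)^q\max\{\alpha,\beta\}$, then $\gamma_q=(q-1)|\omega_q-1|$, where the optimal factor $\omega_q$ is the root in $(0,q/(q-1))$ of*

$$(q-1)(\omega-1)=z_0\left(\frac{(q-1)\omega}{q}\right)^q. \tag{2.1}$$

*(b) If $\min\{\alpha,\beta\}\ge(1-2/q)^q\max\{\alpha,\beta\}$, then $\gamma_q$ is the root $r\in(0,1)$ of*

$$2r^{1/q}=(1+r)\beta^{1/q}+(1-r)\alpha^{1/q}. \tag{2.2}$$

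**Note:** The threshold $(1-2/q)^q$ increases with $q$.

The second result combines Lemma 2.2 and Theorem 3.1 of [6].

**Lemma 2.2:** *If $\operatorname{index}(I-J_p)=1$, then for $2\le q\le p$ the $q$-cyclic SOR matrix satisfies $\operatorname{index}(I-\mathcal L_\omega)=1$ for all $\omega\in(0,2)\setminus\{q/(q-1)\}$.*

When $A$ is singular, the value $z=1$ in (1.4) produces $q-1$ eigenvalues of $\mathcal L_\omega$ besides $\lambda=1$, and these are ignored in (1.5). Theorem 2.1 of [6] shows that they are harmless at the optimum if $\Sigma$ is real. The same is true in general.

**Theorem 2.1:** *Let $2\le q\le p$, suppose that $\gamma_q<1$, and let $\omega_q$ be any minimizer in (1.5).*

*(a) There holds $(q-1)|\omega_q-1|\le\gamma_q$.*

*(b) If $A$ is singular and $\operatorname{index}(I-J_p)=1$, then $q$-cyclic SOR with $\omega=\omega_q$ is semiconvergent with factor $\gamma_q$, and no real $\omega\ne0$ gives a smaller factor.*

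**Note:** Part (a) says that the optimal hypocycloid is shortened or cusped, in the terminology of [2, 4, 5]. We do not claim this as new, but include a short proof of the form that we need.

## 3 The Largest Possible Gain

For $k\ge2$ the function

$$\Phi_k(x):=k\,e^{(1-1/k)x}-(k-1)e^{x} \tag{3.1}$$

decreases strictly from $1$ to $-\infty$ on $[0,\infty)$. For $2\le q<p$ we may therefore define an increasing bijection $\Theta$ of $[0,\infty)$, and a constant $\kappa$, by

$$\Phi_q(\Theta(x))=\Phi_p(x),\qquad \kappa:=\left(\frac{q(p-1)}{p(q-1)}\right)^{1/2}<\sqrt2. \tag{3.2}$$

In case (a) of Lemma 2.1, equation (2.1) gives $e^{-G_q/q}=(q-1)\omega_q/q$, and hence

$$\Phi_q(G_q)=(q-1)(\omega_q-1)e^{G_q}=z_0. \tag{3.3}$$

For spectra of one sign the right side does not depend on $q$, so that $G_q=\Theta(G_p)$. Our main result is that no spectrum can do better.

**Theorem 3.1:** *Let $J_p$ have the form (1.2), with arbitrary nonempty $\Sigma$, and let $2\le q<p$. Then*

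$$G_q\le\Theta(G_p), \tag{3.4}$$

*or, equivalently,*

$$q\left(\frac{\gamma_1}{\gamma_q}\right)^{1-1/q}-(q-1)\frac{\gamma_1}{\gamma_q}\ \ge\ p\left(\frac{\gamma_1}{\gamma_p}\right)^{1-1/p}-(p-1)\frac{\gamma_1}{\gamma_p}. \tag{3.5}$$

*Equality holds if $\Sigma\subset(0,1)$ or $\Sigma\subset(-(p/(p-2))^p,0)$. The function $\Theta$ is strictly concave, with $\Theta'>1$ and $\Theta'(0)=\kappa$. In particular*

$$G_q\le\kappa\,G_p, \tag{3.6}$$

*and $\kappa$ cannot be replaced by a smaller constant.*

**Note:** If $\gamma_p<1$, then $G_p<p\log(p/(p-2))$, by Theorem 2.1(a) and formula (6.7) below. By (3.3), spectra of one sign produce every positive value in this range except $p\log(p/(p-1))$. Thus (3.4) cannot be improved by any continuous bound on this range.

The proof is constructive. Suppose that $q$-cyclic SOR gains $g>0$ over Gauss-Seidel with some factor $\omega$, optimal or not. Then $p$-cyclic SOR gains at least $\Theta^{-1}(g)$ with the factor $\omega'\in(0,p/(p-1))$ determined by

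$$(p-1)(\omega'-1)\left(\frac{p}{(p-1)\omega'}\right)^p=(q-1)(\omega-1)\left(\frac{q}{(q-1)\omega}\right)^q. \tag{3.7}$$

This rule requires no information about the spectrum.

## 4 The Largest Possible Loss

For $0<\rho<1$ put

$$\beta_*:=\rho\left(\frac{p}{p-1+\rho}\right)^p,\qquad \alpha_*:=\rho\left(\frac{p-2}{p-1+\rho}\right)^p. \tag{4.1}$$

The arithmetic-geometric mean inequality gives $0<\alpha_*<\beta_*<1$. Let $\Gamma(\rho)$ be the unique root $r\in(0,1)$ of

$$2r^{1/q}=(1+r)\beta_*^{1/q}+(1-r)\alpha_*^{1/q}. \tag{4.2}$$

Consider a real $\Sigma$ whose extreme points are $-\alpha_*$ and $\beta_*$. Since $\alpha_*/\beta_*=(1-2/p)^p$, Lemma 2.1(b) applies to every $q\le p$. It gives $\gamma_p=\rho$ and $\gamma_q=\Gamma(\rho)$. This is the worst case.

**Theorem 4.1:** *Let $J_p$ have the form (1.2), with arbitrary nonempty $\Sigma$, and suppose that $\gamma_p<1$. Then for $2\le q<p$*

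$$\gamma_q\le\Gamma(\gamma_p)<1, \tag{4.3}$$

*and equality in the first relation is attained for every value of $\gamma_p\in(0,1)$. As $R\to0^+$,*

$$-\log\Gamma(e^{-R})=KR^2+O(R^3),\qquad K:=\frac{p-1}{p\,[\,2-q+q(1-2/p)^{p/q}\,]}>0. \tag{4.4}$$

In particular, repartitioning never destroys the possibility of convergence. Some values of the two constants are listed in Table 1.

**Table 1:** The constants in (3.6) and (4.4).

| $(q,p)$ | $(2,3)$ | $(2,4)$ | $(3,4)$ | $q=2,\ p\to\infty$ |
|---|---|---|---|---|
| $\kappa$ | $\sqrt{4/3}$ | $\sqrt{3/2}$ | $\sqrt{9/8}$ | $\sqrt2$ |
| $K$ | $\sqrt3$ | $3/2$ | $\approx3.94$ | $e/2$ |

## 5 Applications to Markov Chains

Let $P$ be the transition matrix of an irreducible chain of period $p\ge3$, ordered so that $P^T$ has the form (1.2). The stationary distribution solves (1.1) with $A=I-P^T$ and $b=0$. Here $J_p=P^T$, its spectral radius is one, and $\operatorname{index}(I-J_p)=1$ (see [1]).

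All our examples have the following form. Given a stochastic matrix $T$ with positive entries, take

$$C_1=T^T,\qquad C_2=\dots=C_p=I. \tag{5.1}$$

The resulting chain is irreducible, has period $p$, and has $\Sigma=\sigma(T)\setminus\{0,1\}$.

### 5.1 Bounds on the Rate

Let $0<\omega<1$ and $|\lambda|\ge1$. Then $|\lambda+\omega-1|\ge\omega|\lambda|$, with equality only for $\lambda=1$. So (1.4) forces $|z|>1$ or $z=1$. It follows that $\gamma_q<1$ for every chain and every $q\geq 2$. By Theorem 2.1, $R_q$ is then the optimal rate of semiconvergence.

Moreover $R_1\ge0$, so Theorem 3.1 gives

$$R_q=R_1+G_q\le R_1+\Theta(G_p)\le\Theta(R_p)<\kappa R_p.$$

To examine sharpness, let $T(z)$ be the symmetric stochastic $2\times2$ matrix with eigenvalues $1$ and $z\in(-1,1)$. For $T=T(\beta)$ with $\beta\to1^-$, (3.3) gives $G_p\to0$ and $R_1=O(G_p^2)$, whence $R_q/R_p\to\kappa$. This limit also follows from Varga's asymptotic formula for nonnegative spectra [12]. For $T=T(\beta_*)\otimes T(-\alpha_*)$ we have $\Sigma=\{\beta_*,-\alpha_*,-\alpha_*\beta_*\}$, and equality holds in (4.3). We have proved the following.

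**Theorem 5.1:** *For every irreducible Markov chain of period $p\ge3$ with nonempty $\Sigma$, and for $2\le q<p$,*

$$-\log\Gamma(e^{-R_p})\ \le\ R_q\ <\ \kappa R_p\ <\ \sqrt2\,R_p. \tag{5.2}$$

*Among such chains the lower bound is attained for every value of $R_p>0$, and the constant $\kappa$ is best possible.*

The two risks are thus very unequal. For a chain of period 3 with $\gamma_3=0.99$, the 2-cyclic form can raise the optimal rate by less than 16 percent, but it can lower it by a factor of more than 50. When the spectrum is not known to be real, the original partitioning is therefore a safe choice as far as optimal asymptotic rates are concerned.

### 5.2 The Ranking of the Repartitionings

For real $\Sigma\subset(-1,1)$ the sequence $\gamma_2,\dots,\gamma_p$ has a single valley. It is nonincreasing while case (b) of Lemma 2.1 applies, by the power mean inequality. It is increasing once case (a) applies, by (3.3). In particular $\gamma_3$ cannot exceed both $\gamma_2$ and $\gamma_4$. Accordingly, the tables of [3, 6] locate the best $q$ by comparing at most two consecutive values. No restriction on the order survives for complex spectra.

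**Theorem 5.2:** *Let $p\ge3$, and let $q_1,\dots,q_{p-1}$ be any ordering of $2,\dots,p$. There is an irreducible Markov chain of period $p$, with $4p-1$ states in each cyclic class, for which*

$$\gamma_{q_1}<\gamma_{q_2}<\dots<\gamma_{q_{p-1}}<1. \tag{5.3}$$

**Note:** The theorem concerns only the order of the factors. Their differences are small in the chains that we construct.

## References

[1] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, Academic Press, New York, 1979.

[2] M. Eiermann, W. Niethammer and A. Ruttan, Optimal successive overrelaxation iterative methods for $p$-cyclic matrices, *Numer. Math.* 57 (1990), 593–606.

[3] S. Galanis and A. Hadjidimos, Best cyclic repartitioning for optimal successive overrelaxation convergence, *SIAM J. Matrix Anal. Appl.* 13 (1992), 102–120.

[4] S. Galanis, A. Hadjidimos and D. Noutsos, Optimal $p$-cyclic SOR for complex spectra, *Linear Algebra Appl.* 263 (1997), 233–260.

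[5] S. Galanis, A. Hadjidimos and D. Noutsos, A Young-Eidson's type algorithm for complex $p$-cyclic SOR spectra, *Linear Algebra Appl.* 286 (1999), 87–106.

[6] A. Hadjidimos and R. J. Plemmons, *A general theory of optimal $p$-cyclic SOR*, Report CSD-TR-92-076, Purdue University, 1992.

[7] K. Kontovasilis, R. J. Plemmons and W. J. Stewart, Block cyclic SOR for Markov chains with $p$-cyclic infinitesimal generator, *Linear Algebra Appl.* 154–156 (1991), 145–223.

[8] X. Li, The optimal parameters of SOR-$k$ methods for $p$-cyclic matrices, *Appl. Math. Comput.* 197 (2008), 614–621.

[9] T. L. Markham, M. Neumann and R. J. Plemmons, Convergence of a direct-iterative method for large-scale least-squares problems, *Linear Algebra Appl.* 69 (1985), 155–167.

[10] D. J. Pierce, A. Hadjidimos and R. J. Plemmons, Optimality relationships for $p$-cyclic SOR, *Numer. Math.* 56 (1990), 635–643.

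[11] Ch. Pommerenke, *Univalent Functions*, Vandenhoeck & Ruprecht, Göttingen, 1975.

[12] R. S. Varga, $p$-cyclic matrices: a generalization of the Young-Frankel successive overrelaxation scheme, *Pacific J. Math.* 9 (1959), 617–628.

[13] P. Wild and W. Niethammer, Over- and underrelaxation for linear systems with weakly cyclic Jacobi matrices of index $p$, *Linear Algebra Appl.* 91 (1987), 29–52.

[14] D. M. Young, Iterative methods for solving partial difference equations of elliptic type, *Trans. Amer. Math. Soc.* 76 (1954), 92–111.

## 6 APPENDIX

Two forms of (1.4) are used repeatedly. Let $\omega z\ne0$ and fix $\mu$ with $\mu^q=z$. The roots $\lambda$ of (1.4) are exactly the $q$-th powers of the roots $\nu$ of

$$\nu^q-\omega\mu\nu^{q-1}+\omega-1=0. \tag{6.1}$$

Indeed, a root $\lambda\ne0$ corresponds to $\nu=\omega\mu\lambda/(\lambda+\omega-1)$, and $\lambda=0$ occurs only for $\omega=1$. Next, logarithmic differentiation of (1.4) shows that a root $\lambda\notin\{0,(q-1)(\omega-1)\}$ is simple and satisfies

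$$\frac{d\log\lambda}{d\omega}=\frac{q(\lambda-1)}{\omega\,[\lambda-(q-1)(\omega-1)]}. \tag{6.2}$$

### Proof of Theorem 2.1

Put $y=\omega_q-1$ and $a=(q-1)y$.

(a) Suppose that $|a|>\gamma_q$. Every root $\lambda$ belonging to a point of $\Sigma$ then satisfies $0<|\lambda|<\min\{1,|a|\}$. The real part of (6.2) has the sign of

$$|\lambda|^2-(1+a)\operatorname{Re}\lambda+a.$$

This number lies between $(1-|\lambda|)(a-|\lambda|)$ and $(1+|\lambda|)(a+|\lambda|)$, both of which have the sign of $a$. Moving $\omega$ slightly towards $1$ therefore decreases the moduli of all these roots. This contradicts the choice of $\omega_q$.

(b) For $\mu=1$ the left side of (6.1) equals

$$(\nu-1)\left[\nu^{q-1}-y(1+\nu+\dots+\nu^{q-2})\right].$$

A zero of the bracket with $|\nu|\ge1$ would satisfy $|\nu|\le|a|<1$. So every zero has $|\nu|<1$, and then

$$|\nu|^q\le|\nu|^{q-1}\le|a|\le\gamma_q.$$

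Thus the largest modulus of an eigenvalue of $\mathcal L_{\omega_q}$ other than $1$ is $\gamma_q$. Since $|a|<1$, Lemma 2.2 applies and gives semiconvergence. Finally, for any $\omega\neq0$ the roots counted in $r_q(\omega)$ differ from $1$, so no smaller factor is possible. $\square$

### Proof of Theorem 3.1

We treat the reciprocal of the cyclicity as a continuous variable $s\in[1/p,1/q]$. For $|\operatorname{Im}w|<2\pi$ define

$$\Phi(s,w):=\frac{e^{(1-s)w}-(1-s)e^w}{s},\qquad v(s,w):=\frac1{s(1-s)}\left(1-\frac{sw}{e^{sw}-1}\right),$$

with $v(s,0)=0$. Then $\Phi(1/k,\cdot)=\Phi_k$, and

$$\frac{\partial\Phi}{\partial s}=e^{(1-s)w}\,\frac{e^{sw}-1-sw}{s^2},\qquad \frac{\partial\Phi}{\partial w}=-\frac{1-s}{s}\,e^{(1-s)w}(e^{sw}-1).$$

Hence $\Phi(s,w(s))$ is constant along solutions of

$$w'(s)=v(s,w(s)). \tag{6.3}$$

Since $|\operatorname{Im}sw|<\pi$, direct integration with the principal logarithm gives

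$$v(s,w)=-\frac1{s(1-s)}\int_0^1\log\left(1-t+te^{-sw}\right)dt. \tag{6.4}$$

The triangle inequality under the integral sign yields

$$\operatorname{Re}v(s,w)\ge v(s,\operatorname{Re}w). \tag{6.5}$$

For real $x$, (6.4) also shows that $v_x(s,x)$ is positive, bounded and strictly decreasing in $x$, with $v_x(s,0)=1/(2(1-s))$. The real solution $x(s)$ of (6.3) with $x(1/p)=x_0\ge0$ stays nonnegative, so $x(1/q)=\Theta(x_0)$. Consequently

$$\Theta'(x_0)=\exp\int_{1/p}^{1/q}v_x(s,x(s))\,ds.$$

Distinct real solutions do not cross. Therefore $\Theta'$ is strictly decreasing, $\Theta'>1$, and $\Theta'(0)=\kappa$. As $\Theta(0)=0$, we obtain

$$\Theta(x)+x'\le\Theta(x+x')\le\Theta(x)+\Theta(x'),\qquad x,x'\ge0. \tag{6.6}$$

The main step is a comparison between the largest roots of two trinomials.

**Lemma A:** *For $c\in\mathbb C$ and $k\ge2$ let*

$$\eta_k(c):=k\log\max\{|\xi|:\ k\xi^{k-1}-(k-1)\xi^k=c\}.$$

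*Then $\eta_k(c)\ge0$, and $\eta_q(c)\ge\Theta(\eta_p(c))$.*

**Proof:** The derivative of the polynomial vanishes at $\xi=1$, so the Gauss-Lucas theorem gives $\eta_k(c)\ge0$.

For the second assertion we may assume, by conjugation and continuity, that $\operatorname{Im}c<0$. For $k=p$ the roots are then simple, because a multiple root requires $c\in\{0,1\}$. They satisfy

$$|\xi|^{p-1}\,|p-(p-1)\xi|=|c|.$$

Two distinct roots of equal modulus would thus have equal real parts. They would be conjugate, which is impossible for nonreal $c$. So the root $\xi(c)$ of largest modulus is unique, and it is continuous on the lower half-plane.

As $c\to0$ this root tends to $p/(p-1)$, where the derivative of the polynomial is negative. Hence

$$0<\arg\xi(c)<\pi/p$$

for $c=-i\epsilon$ with small $\epsilon>0$. The polynomial is real on the ray $\arg\xi=0$ and has positive imaginary part on the ray $\arg\xi=\pi/p$. So $\xi(c)$ cannot leave this sector while $\operatorname{Im}c<0$.

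Now solve (6.3) with $w(1/p)=p\log\xi(c)$, which lies in the strip $0<\operatorname{Im}w<\pi$. Along the solution $\Phi(s,w(s))=c$. We have $\operatorname{Im}\Phi\ge0$ on both edges of the strip. Also $\Phi\to0$ as $\operatorname{Re}w\to-\infty$ and $|\Phi|\to\infty$ as $\operatorname{Re}w\to+\infty$, uniformly in $s$. The solution therefore stays in a compact subset of the strip and exists up to $s=1/q$.

By (6.5) and the comparison principle for scalar differential equations,

$$\operatorname{Re}w(1/q)\ge\Theta(\operatorname{Re}w(1/p))=\Theta(\eta_p(c)).$$

Since $e^{w(1/q)/q}$ is a root of the equation with $k=q$, the left side is at most $\eta_q(c)$. $\square$

We return to the theorem. Given $\omega\in(0,2)$, put

$$M:=q\log\frac{q}{(q-1)\omega},\qquad c:=\Phi_q(M)=(q-1)(\omega-1)e^M.$$

The substitution $\nu=\mu e^{-M/q}\xi$ turns (6.1) into

$$q\xi^{q-1}-(q-1)\xi^q=c/z,$$

and $|\lambda|=|z|e^{-M}|\xi|^q$. With $d_z:=\log(\gamma_1/|z|)\ge0$ we thus have

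$$\log\frac{\gamma_1}{r_q(\omega)}=\min_{z\in\Sigma}\left[d_z+M-\eta_q(c/z)\right]\le M. \tag{6.7}$$

The last inequality follows by choosing $z$ with $d_z=0$. The same formula holds with $p$ in place of $q$.

If $M\le0$, the left side of (6.7) is at most $0\le\Theta(G_p)$. If $M>0$, write $M=\Theta(M')$ and let $\omega'=pe^{-M'/p}/(p-1)$. Then $\Phi_p(M')=c$, which is (3.7). Put

$$g':=\max\{0,\ \log(\gamma_1/r_p(\omega'))\}\le G_p.$$

Choose $z$ attaining the minimum in (6.7) for the pair $(p,\omega')$, and let $\eta=\eta_p(c/z)$. Then $d_z+M'\le g'+\eta$. By (6.6) and Lemma A,

$$d_z+M\le\Theta(d_z+M')\le\Theta(g'+\eta)\le\Theta(g')+\Theta(\eta)\le\Theta(g')+\eta_q(c/z).$$

Inserting this in (6.7) gives

$$\log(\gamma_1/r_q(\omega))\le\Theta(g')\le\Theta(G_p).$$

This proves the assertion made with (3.7), and the supremum over $\omega$ gives (3.4). Applying the decreasing function $\Phi_q$ gives (3.5), and concavity gives (3.6).

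The cases of equality follow from (3.3). For $\Sigma=\{z_0\}$ and $z_0\to1^-$ we have $G_p\to0^+$, so $G_q/G_p\to\Theta'(0)=\kappa$. $\square$

### Proof of Theorem 4.1

Again let $s\in[1/p,1/q]$. For $\alpha,\beta>0$ put

$$a_s:=\frac{\beta^s+\alpha^s}2,\qquad b_s:=\frac{\beta^s-\alpha^s}2,\qquad \ell:=\tfrac12|\log(\beta/\alpha)|,$$

so that $|b_s|/a_s=\tanh s\ell$. Using the principal power, define

$$g_s(\zeta):=\zeta^{-1}(a_s+b_s\zeta)^{1/s},\qquad 0<|\zeta|<1.$$

For every $s$ the boundary curve of this map passes through $\beta$ and $-\alpha$. We show that the images are nested, by the classical method of Loewner chains [11].

**Lemma B:** *If $(p-1)\tanh(\ell/p)\le1$, then every value taken by $g_{1/q}$ is taken by $g_{1/p}$.*

**Proof:** The function $(1/s-1)\tanh s\ell$ is nonincreasing in $s$. Hence

$$(1/s-1)|b_s|\le a_s,\qquad 1/p\le s\le1/q. \tag{6.8}$$

Let

$$N=a_s+b_s\zeta=\tfrac{1+\zeta}2\beta^s+\tfrac{1-\zeta}2\alpha^s,$$

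which has positive real part, and let

$$h(x)=x\log x=\int_0^\infty\left(\frac{x}{1+u}-1+\frac{u}{u+x}\right)du.$$

Differentiation gives $N\zeta\,\partial_\zeta\log g_s=-[a_s-(1/s-1)b_s\zeta]$ and

$$\begin{aligned}s^2N\,\partial_s\log g_s&=\frac{1+\zeta}2h(\beta^s)+\frac{1-\zeta}2h(\alpha^s)-h(N)\\&=b_s^2(1-\zeta^2)\int_0^\infty\frac{u\,du}{(u+\alpha^s)(u+\beta^s)(u+N)}.\end{aligned}$$

So $g_s(\zeta(s))$ is constant along solutions of $\zeta'=\zeta\,\Pi(s,\zeta)$, where

$$\Pi=\frac{b_s^2}{s^2}\int_0^\infty\frac{u}{(u+\alpha^s)(u+\beta^s)}\cdot\frac{1-\zeta^2}{(u+a_s+b_s\zeta)\,(a_s-(1/s-1)b_s\zeta)}\,du.$$

For $e_1,e_2\in[-1,1]$ we have the identity

$$\frac{(1+e_1\zeta)(1+e_2\zeta)}{1-\zeta^2}=\frac{(1+e_1)(1+e_2)}4\,\frac{1+\zeta}{1-\zeta}+\frac{(1-e_1)(1-e_2)}4\,\frac{1-\zeta}{1+\zeta}+\frac{1-e_1e_2}2.$$

The three coefficients are nonnegative and sum to one. So this function and its reciprocal have positive real part for $|\zeta|<1$. In view of (6.8), $\Pi$ is analytic in the unit disk and $\operatorname{Re}\Pi\ge0$ there.

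Start a solution at $s=1/q$ from any point of the punctured disk, and follow it backwards. Its modulus does not increase as $s$ decreases, and it cannot reach the equilibrium $\zeta=0$. It therefore remains in the punctured disk down to $s=1/p$, which proves the lemma. $\square$

The rest of the proof has four steps.

*Step 1: reduction to real spectra.* If $\beta<1$, the function $a_s+b_sr-r^s$ is strictly convex in $r$, positive at $r=0$ and negative at $r=1$. Let $r(s)$ be its unique zero in $(0,1)$.

For $s=1/k$, $k\in\{p,q\}$, and $r=r(s)$, take

$$\omega=r^s/a_s=1+rb_s/a_s\in(0,2).$$

With $\lambda=r/\zeta$, equation (1.4) for cyclicity $k$ reads $z=g_s(\zeta)$. Hence

$$r_k(\omega)\le r(1/k)\iff g_{1/k}\text{ takes no value in }\Sigma. \tag{6.9}$$

Now let $\rho=\gamma_p$, let $\omega_p=1+y$ be optimal, and set

$$d=\frac{y}{\rho(1+y)},\qquad \beta=\rho\,[1+(1-\rho)d]^p,\qquad\alpha=\rho\,[1-(1+\rho)d]^p. \tag{6.10}$$

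Theorem 2.1(a) gives $|y|\le\rho/(p-1)$, that is,

$$d_-:=-\frac1{p-1-\rho}\ \le\ d\ \le\ d_+:=\frac1{p-1+\rho}.$$

On this interval both brackets in (6.10) are positive, and $\beta\le\beta_*<1$. For $d=d_+$ we recover (4.1).

The brackets equal $(1\pm y/\rho)/\omega_p$. So $a_{1/p}=\rho^{1/p}/\omega_p$ and $b_{1/p}=a_{1/p}\,y/\rho$. It follows that $r(1/p)=\rho$, that the associated relaxation factor is $\omega_p$, and that $\tanh(\ell/p)=|y|/\rho\le1/(p-1)$. By (6.9), $g_{1/p}$ omits $\Sigma$. By Lemma B so does $g_{1/q}$. Writing $\hat r(d)$ for $r(1/q)$, we conclude that

$$\gamma_q\le\hat r(d).$$

*Step 2: reduction to the endpoints.* For fixed $\rho$ and $r\in(0,1)$, the expression

$$a_{1/q}+b_{1/q}r-r^{1/q}=\frac{\rho^{1/q}}2\left\{(1+r)[1+(1-\rho)d]^{p/q}+(1-r)[1-(1+\rho)d]^{p/q}\right\}-r^{1/q}$$

is convex in $d$. At $r=\max\{\hat r(d_-),\hat r(d_+)\}$ it is nonpositive for $d=d_\pm$, and hence on all of $[d_-,d_+]$. Therefore

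$$\hat r(d)\le\max\{\hat r(d_-),\hat r(d_+)\}.$$

*Step 3: comparison of the endpoints.* For $d=d_\pm$ we have $\beta/\alpha=e^{\pm2\ell}$, with the same $\ell=\frac p2\log\frac p{p-2}$. The corresponding zeros $r_\pm(s)$ satisfy $r_\pm(1/p)=\rho$ and

$$\log r=\tfrac12\log(\alpha\beta)+\frac{H(s\ell)}s,\qquad H(u):=\log(\cosh u\pm r\sinh u).$$

Since $H(0)=0$, at fixed $r$ we have

$$\partial_s\frac{H(s\ell)}{s}=\frac1{s^{2}}\int_0^{s\ell}uH''(u)\,du.$$

Put $x=r\tanh s\ell$, and note that $(1/s-1)x<1$ by (6.8). Implicit differentiation gives $(\log r_\pm)'=F_\pm(s,r_\pm)$, where

$$F_\pm(s,r)=\frac{1\pm x}{1\mp(1/s-1)x}\cdot\frac{1-r^2}{s^2}\int_0^{s\ell}\frac{u\,du}{(\cosh u\pm r\sinh u)^2}.$$

The integrand for the upper sign is at least $((1-x)/(1+x))^2$ times that for the lower sign. As $1/s-1\ge1$,

$$\frac{F_+(s,r)}{F_-(s,r)}\ge\frac{1-x}{1+x}\cdot\frac{1+(1/s-1)x}{1-(1/s-1)x}\ge1.$$

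The comparison principle yields $\hat r(d_-)\le\hat r(d_+)=\Gamma(\rho)$. This proves (4.3). The case of equality was given in §4.

*Step 4: the expansion.* For $\rho=e^{-R}$, (4.1) gives

$$\log\beta_*=-\frac{p-1}{2p}R^2+O(R^3).$$

With $\theta=(1-2/p)^{p/q}$, equation (4.2) becomes

$$\log r-q\log\frac{1+\theta+(1-\theta)r}2=\log\beta_*.$$

The left side vanishes at $r=1$. On $(0,1]$ its derivative with respect to $\log r$ is smallest at $r=1$, where it equals $1-q(1-\theta)/2$. This is positive, because $\theta>1-2/q$ by Bernoulli's inequality. Inverting near $r=1$ gives (4.4). $\square$

### Proof of Theorem 5.2

We assign two conjugate pairs of eigenvalues to each cyclicity. They are placed so that they determine the optimum for that cyclicity, but do not affect it to leading order for any other.

Let $m=1/12$, and let $x_+=3/4$ and $x_-=-2/3$ be the roots of $x^2-mx-\frac12=0$. Put $s_j=1/j$. Choose real numbers $\delta_{q_1}<\dots<\delta_{q_{p-1}}$ so close together that

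$$|\delta_j-\delta_k|<\tfrac19x_-^2(s_j-s_k)^2,\qquad j\ne k. \tag{6.11}$$

For small $\epsilon>0$, for $2\le j\le p$ and for each sign, define

$$w_{j,\pm}=\exp(\epsilon^3h_{j,\pm}+i\theta_{j,\pm}),\qquad \theta_{j,\pm}=\arccos(x_\pm+\epsilon t_{j,\pm}),\qquad \zeta_{j,\pm}=w_{j,\pm}\,e^{\epsilon/w_{j,\pm}}.$$

The real constants $h_{j,\pm}$ and $t_{j,\pm}$ do not depend on $\epsilon$ and are fixed below. Let $\Sigma$ consist of the $4p-2$ numbers

$$\epsilon^3\zeta_{j,\pm},\qquad\epsilon^3\overline{\zeta_{j,\pm}},\qquad\pm\epsilon^3(1-2\epsilon). \tag{6.12}$$

We claim that

$$\gamma_q=\epsilon^3\exp\left(\epsilon^3\delta_q+O(\epsilon^4)\right),\qquad2\le q\le p. \tag{6.13}$$

Fix $q$, put $s=1/q$, and write $z=\epsilon^3\zeta$, $\lambda=\epsilon^3\Lambda$ and $\omega=1+\epsilon^3s\tau$. Equation (1.4) becomes

$$(\Lambda+s\tau)^q=\zeta\omega^q\Lambda^{q-1}. \tag{6.14}$$

Suppose that $|\tau|\le4p\epsilon$. Then $\omega^q=1+O(\epsilon^4)$. One root of (6.14) is simple and equals $\zeta-\tau+O(\epsilon^2)$, and the others tend to zero with $\epsilon$. From now on $\Lambda$ denotes the first root. By (6.2), $d\log\Lambda/d\tau=-1/\zeta+O(\epsilon)$. Thus, for $\zeta=\zeta_{j,\pm}$,

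$$\frac{d\log|\Lambda|}{d\tau}=-x_\pm+O(\epsilon),\qquad|\tau|\le4p\epsilon. \tag{6.15}$$

*Upper bound.* Take

$$\tau=\tau_q:=\epsilon+ms\epsilon^2+m's^2\epsilon^3,\qquad m':=2m^2+\tfrac13.$$

For $\zeta=\zeta_{j,\pm}$ write $w=w_{j,\pm}$ and $\Lambda=we^{\Delta}$, where $\Delta=O(\epsilon)$. Taking logarithms in (6.14) gives

$$\Delta+\frac{\tau e^{-\Delta}}{w}-\frac{s\tau^2e^{-2\Delta}}{2w^2}+\frac{s^2\tau^3e^{-3\Delta}}{3w^3}=\frac\epsilon w+O(\epsilon^4).$$

Hence $\Delta=O(\epsilon^2)$, and then

$$\Delta=s\epsilon^2\left(1+\frac\epsilon w\right)\left(\frac1{2w^2}-\frac mw\right)+s^2\epsilon^3\left(-\frac{m'}w+\frac m{w^2}-\frac1{3w^3}\right)+O(\epsilon^4).$$

If $\cos\theta=x_\pm$, then $\cos2\theta=2mx_\pm$ and $\cos3\theta=4mx_\pm^2-x_\pm$. Therefore

$$\operatorname{Re}\left(\frac1{2w^2}-\frac mw\right)=\epsilon(2x_\pm-m)t_{j,\pm}+O(\epsilon^2),$$

$$\operatorname{Re}\left(-\frac{m'}w+\frac m{w^2}-\frac1{3w^3}\right)=-\frac{4m}3x_\pm^2+O(\epsilon)=-\frac19x_\pm^2+O(\epsilon).$$

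Also $\operatorname{Re}\left(\frac1{2w^3}-\frac m{w^2}\right)=e_\pm+O(\epsilon)$, where the constants $e_\pm$ depend only on the sign. Altogether,

$$\log|\Lambda|=\epsilon^3\left[h_{j,\pm}+s\left((2x_\pm-m)t_{j,\pm}+e_\pm\right)-\tfrac19x_\pm^2s^2\right]+O(\epsilon^4).$$

Since $2x_\pm\ne m$, we can fix $h_{j,\pm}$ and $t_{j,\pm}$, independently of $q$, so that this becomes

$$\log|\Lambda|=\epsilon^3\left[\delta_j-\tfrac19x_\pm^2(s-s_j)^2\right]+O(\epsilon^4). \tag{6.16}$$

The bracket equals $\delta_q$ for $j=q$, and by (6.11) it is smaller for $j\ne q$. Conjugate points give the same moduli. The two real points give $|\Lambda|\le1-\epsilon+O(\epsilon^2)$. This proves the upper bound in (6.13).

*Lower bound.* Let $\omega_q=1+y$ be optimal. For small $\epsilon$ the upper bound gives $|y|\le\gamma_q\le\epsilon^3(1+\epsilon)$. If $y\ne0$, let $z$ be the real point in (6.12) whose sign is opposite to that of $y$. Then (1.4) has a real root $\lambda$ of the sign of $z$, with $|\lambda|>|y|$ and

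$$|\lambda|-|y|\ \ge\ |\lambda|\left(1-\frac{|y|}{|\lambda|}\right)^q=|z|\,\omega_q^q\ \ge\ \epsilon^3(1-3\epsilon).$$

As $|\lambda|\le\gamma_q$, it follows that $|y|\le4\epsilon^4$. So the optimal $\tau$ lies in the range of (6.15).

If $\tau\ge\tau_q$, then by (6.15) the modulus of the root belonging to $\zeta_{q,-}$ is at least its value at $\tau_q$. If $\tau\le\tau_q$, the same is true for $\zeta_{q,+}$. In either case (6.16) with $j=q$ gives the lower bound in (6.13). Thus (5.3) holds for all small $\epsilon$.

*Realization by a chain.* Let $N=4p-1$, and let $B$ be a real normal matrix of order $N-1$ with the eigenvalues (6.12). Let $\mathbf 1\in\mathbb R^N$ be the vector of ones, and let the columns of $X$ be an orthonormal basis of $\mathbf 1^\perp$. The matrix

$$T=\frac1N\mathbf 1\mathbf 1^T+XBX^T$$

has unit row sums, and its eigenvalues are $1$ and the numbers (6.12). Since $\|B\|_2=O(\epsilon^3)$, its entries are positive for small $\epsilon$. The chain (5.1) built from $T$ has the required properties. $\square$
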